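# A Greedy Proof of the Constant Approximation for Access Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, Meyerson and Munagala gave a constant approximation for *Access Network Design*, with ratio 94.5. We give a short, self-contained proof of their theorem. In this problem demands travel to a sink through pipes, and a pipe of type $k$ has a fixed cost $\phi_k$ and an incremental cost $\delta_k$ per unit length. Type $k$ is assumed to be dearer than type $k-1$ at loads below $\beta\phi_k/\delta_k$. Under this assumption we obtain a deterministic $(8+2/\beta)$-approximation. The ratio is 10 for the value $\beta=1$ that they use. The algorithm lays one pipe at a time, whenever doing so lowers a potential, and the analysis rests on one averaging argument.

## 1 Introduction

This paper gives a new proof of the constant approximation for Access Network Design, the culminating result of Guha, Meyerson and Munagala [10, Theorem 8.1]. They reach it through hierarchical placement and load balanced facility location. We neither use nor reprove their results on those problems.

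**Access Network Design** Demands must be routed to a single sink through pipes that offer economies of scale. What distinguishes the problem from general single sink buy-at-bulk is that a larger pipe pays off only when it is well loaded: its incremental cost must be at least $\beta$ times its fixed cost. With fixed and incremental costs as in [10], and under this restriction, we prove a ratio of $8+2/\beta$.

**Raising a Price** We grow the network outward from the sink. While it is incomplete, we pretend that each demand can reach it by renting capacity at a price $p$ per unit of demand and length. We lay any pipe that lowers the total cost, rent included. When no such pipe is left, we raise the price and move to the next smaller pipe type.

The total cost increases only when the price does, and then in proportion to the distance rented. So the proof needs just one estimate: if no pipe is worth laying, the rented distance is small. The increases then telescope to a constant times the optimum.

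### 1.1 Previous Results

Andrews and Zhang [1] introduced the problem and gave an $O(K)$ approximation for $K$ pipe types. The proof in [10] combines their structure theorem for near-optimal solutions with a facility location algorithm, a bicriteria algorithm for load balancing, and a layer-by-layer analysis. Its ratio of 94.5 is measured against the best solution having that structure. Meyerson, Munagala and Plotkin [15] later gave a simple randomized constant approximation, in which demand points draw random pipe types and attach to nearby points of higher type.

The theorem also follows from the constant approximations for general single sink buy-at-bulk [11, 16, 12, 8, 7]. Among these, the algorithm of Gupta, Kumar and Roughgarden [12] is known for its simplicity. In each layer it samples the demands, builds a Steiner tree, and randomly redistributes demand. Grandoni and Rothvoß [8] reach a ratio of about 20.4 for splittable flow in capacitated pipes. Goel and Post [7] give a short reduction to rent-or-buy, with deterministic ratio 55.58 for every concave cost.

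The standard approach in these papers is to select geometrically separated layers and then bound the errors that pass between them. Our proof has no such selection and no geometric series. It also needs no structure theorem, no random choices, and no approximation algorithm as a subroutine. It does not cover general buy-at-bulk costs.

Several of our ingredients have precedents.

- Greedy augmentation for facility location is due to Guha and Khuller [9] and Charikar and Guha [4]. Mahdian, Ye and Zhang [14] run it while gradually changing a scale factor, and this is the closest relative of our algorithm.
- Ordering the demands along a traversal of the optimal tree is used to analyze random sampling [5]. Zhao and Xiao [17] use essentially the padded depth-first list of our Section 2.2.
- Cancelling current costs by permuting the demands is familiar from the local search analysis of Arya et al. [2].
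- The decomposition of a concave cost into functions $\min(x,b)$ is standard [6].
- Section 4 adapts the tour argument for light shortest path trees [3, 13].

To our knowledge, what is new is the use of one potential across all pipe types, together with the averaging in Lemma 3.2.

### 1.2 Organization of the Paper

Section 2 states the model and lays out the optimal solution on a line. Section 3 gives the algorithm and proves the theorem. Section 4, which the theorem does not need, removes the assumption that demands are large.

## 2 Access Network Design – Preliminaries

### 2.1 The Model

The input is a connected undirected graph with edge lengths $\ell_e\ge0$, a sink $s$, and a set $R$ of demand points with $s\notin R$. Point $j\in R$ has demand $d_j>0$. We write $\ell(u,v)$ for shortest path distance. There are $K$ pipe types, with
$$0\le\phi_1<\dots<\phi_K \qquad\text{and}\qquad \delta_1>\dots>\delta_K>0 .$$
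A pipe of type $k$ carrying load $x$ costs $\phi_k+\delta_kx$ per unit length. We must lay pipes and route every demand through them to $s$ at minimum cost, denoted $\mathrm{OPT}$. A pipe from $u$ to $v$ means a pipe laid along a shortest path. This is the formulation used in [10]. The one with hard capacities agrees with it to within a factor of two [1].

For a constant $0<\beta\le1$, the instance obeys two restrictions.

1. For $2\le k\le K$ and $0\le x<\beta\phi_k/\delta_k$, we have $\phi_{k-1}+\delta_{k-1}x<\phi_k+\delta_kx$.
2. For every $j\in R$, we have $\delta_1d_j\ge\phi_1$.

A third restriction in [10], that $\sum_{i<k}\phi_i=O(\phi_k)$, will not be needed.

Types $k-1$ and $k$ cost the same at the load
$$b_k=\frac{\phi_k-\phi_{k-1}}{\delta_{k-1}-\delta_k}.$$
Restriction 1 therefore says that
$$\phi_k/b_k\le\delta_k/\beta. \tag{1}$$

### 2.2 The Optimal Tree on a Line

Take any solution, give each of its pipes the weight (incremental cost) $\times$ (length), and reroute all demand along a shortest path tree to $s$. Discard the unused pipes. The cost does not increase. Hence some optimal solution is a tree $T$ rooted at $s$, with one pipe on each edge. If edge $e$ has a pipe of type $k(e)$ and total demand $x_e$ below it, then
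$$\mathrm{OPT}=\sum_{e\in T}\ell_e\big(\phi_{k(e)}+\delta_{k(e)}x_e\big).$$
We write $\ell(T)=\sum_{e\in T}\ell_e$.

List the demand points in depth-first order of $T$. Give them consecutive half-open intervals of the real line, of length $d_j$ for point $j$. For $a\in\mathbb R$, let $\pi(a)$ be the point whose interval contains $a$. If there is none, let $\pi(a)=s$.

**Lemma 2.1** *For every real $y$,*
$$\int_{\mathbb R}\ell\big(\pi(a),\pi(a+y)\big)\,da\le2\sum_{e\in T}\ell_e\min(x_e,|y|).$$

**Proof:** The points below an edge $e$ occupy a single interval of length $x_e$. The tree path from $\pi(a)$ to $\pi(a+y)$ uses $e$ precisely when this interval contains exactly one of $a$ and $a+y$. The set of such $a$ has measure $2\min(x_e,|y|)$. ■

## 3 Access Network Design – The Algorithm

### 3.1 The Algorithm

We maintain a set of *hubs*. A hub $h$ is a node together with a route to $s$ through pipes already laid. Its *label* $z(h)$ is the incremental cost of sending one unit along that route. At first the only hub is $s$, with label 0.

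Laying a type $k$ pipe from a demand point $v$ to a hub $h$ incurs the fixed cost $\phi_k\ell(v,h)$. It creates a new hub at $v$, with label $z(h)+\delta_k\ell(v,h)$. Hubs are never altered or removed, and several may share a node.

Let $F$ be the fixed cost incurred so far. For a price $p$, define
$$q_p(j)=\min_{\text{hubs }h}\big(z(h)+p\,\ell(j,h)\big),\qquad \Pi_p=F+\sum_{j\in R}d_j\,q_p(j).$$
At the current price, let $h(j)$ be a hub attaining this minimum, and let $r(j)=\ell(j,h(j))$. For the sink we take $h(s)=s$, so that $q_p(s)=r(s)=0$.

Set $c=2+\frac1{2\beta}$ and $p_k=c\,\delta_k$. The algorithm has two steps.

1. For $k=K,K-1,\dots,2$, run *phase $k$* at price $p_k$. Call a type $k$ pipe from a demand point to a hub *improving* if laying it would strictly decrease $\Pi_{p_k}$. While an improving pipe exists, lay one whose new hub has the smallest label.
2. At price $p_1$, join every demand point $j$ to $h(j)$ by a type 1 pipe. Send its demand through this pipe and then along the route of $h(j)$.

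If a tree is wanted, the rerouting of Section 2.2 produces one at no extra cost.

### 3.2 Analysis

Write $t^+=\max(t,0)$. In phase $k$, with $p=p_k$, a pipe from $v$ to $h$ whose new hub would have label $z$ is improving exactly when
$$\sum_{j\in R}d_j\big(q_p(j)-z-p\,\ell(v,j)\big)^+>\phi_k\,\ell(v,h). \tag{2}$$

We first check that the phases are short.

**Lemma 3.1** *Each phase creates at most one hub at each demand point.*

**Proof:** During a phase the values $q_p(j)$ never increase. So by (2), a pipe that is improving after a step either was improving before that step or ends at the hub just created. In both cases its label is at least that of the hub just created. Labels are therefore created in nondecreasing order within the phase. A second hub at the same point would then lower no $q_p(j)$, so its pipe would not be improving. ■

Thus there are at most $|R|K+1$ hubs, and the algorithm runs in polynomial time. The next lemma is the main estimate.

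**Lemma 3.2** *At the end of phase $k$,*
$$\sum_{j\in R}d_j\,r(j)\le4\sum_{e\in T}\ell_e\min(x_e,b_k).$$

**Proof:** Drop the subscripts from $p_k,\phi_k,\delta_k,b_k$ and $q_p$. Let $y$ be uniform on $[-2b,2b]$. Fix $a\in\mathbb R$, and put $v=\pi(a)$ and $w=\pi(a+y)$. A type $k$ pipe from $v$ to $h(v)$ would create the label
$$z=q(v)-(p-\delta)\,r(v)\ \ge0 .$$
We claim that
$$\mathbb E\big[q(w)-z-p\,\ell(v,w)\big]\le\frac{\phi}{4b}\,r(v). \tag{3}$$

If $v=s$, then $z=r(v)=0$, and (3) holds because $q(w)\le p\,\ell(s,w)$. If $v\in R$, then (2) fails for the pipe from $v$ to $h(v)$, since the phase has ended. The point $w$ equals any given $j\in R$ with probability at most $d_j/(4b)$, and the bracket in (3) is nonpositive when $w=s$. This proves the claim.

By (1), we have $\delta+\frac{\phi}{4b}\le\big(1+\frac1{4\beta}\big)\delta=\frac p2$. Substituting for $z$ in (3) therefore gives
$$\frac p2\,r(\pi(a))\le\mathbb E\big[q(\pi(a))-q(\pi(a+y))\big]+p\,\mathbb E\big[\ell(\pi(a),\pi(a+y))\big].$$

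Now integrate over $a\in\mathbb R$. The left side becomes $\frac p2\sum_jd_jr(j)$. The first term on the right vanishes, because $q\circ\pi$ has bounded support and a shift does not change its integral. By Lemma 2.1 and $\mathbb E|y|=b$, the second term is at most
$$2p\sum_{e\in T}\ell_e\,\mathbb E\min(x_e,|y|)\le2p\sum_{e\in T}\ell_e\min(x_e,b).$$
Dividing by $p/2$ completes the proof. ■

It remains to add up the increases in the potential.

**Lemma 3.3** *After Step 1, $\ \Pi_{p_1}\le4c\,\big(\mathrm{OPT}-\phi_1\ell(T)\big)$.*

**Proof:** At the start,
$$\Pi_{p_K}=c\,\delta_K\sum_jd_j\,\ell(j,s)\le c\,\delta_K\sum_{e\in T}\ell_ex_e .$$
Laying pipes in Step 1 only lowers the potential. When the price rises from $p_k$ to $p_{k-1}$, point $j$ may keep its hub, so its value $q(j)$ rises by at most $c(\delta_{k-1}-\delta_k)\,r(j)$. By Lemma 3.2, after Step 1 we have
$$\Pi_{p_1}\le4c\sum_{e\in T}\ell_e\Big(\delta_Kx_e+\sum_{k=2}^K(\delta_{k-1}-\delta_k)\min(x_e,b_k)\Big).$$

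Fix an edge $e$ and let $m=k(e)$. Bound the minimum by $b_k$ when $k\le m$, and by $x_e$ when $k>m$. Since $(\delta_{k-1}-\delta_k)b_k=\phi_k-\phi_{k-1}$, both parts telescope. The large bracket is then at most
$$\delta_Kx_e+(\phi_m-\phi_1)+(\delta_m-\delta_K)x_e=\phi_m+\delta_mx_e-\phi_1 .$$
Summing over the edges gives the lemma. ■

**Theorem 3.1** *Under Restrictions 1 and 2, the algorithm is a deterministic polynomial time $(8+2/\beta)$-approximation for Access Network Design. For $\beta=1$ the ratio is 10.*

**Proof:** Step 1 incurs the fixed cost $F$. The rest of the cost consists, for each $j$, of its type 1 pipe and the incremental cost of its route. By Restriction 2 and $c\ge2$, this amounts to
$$(\phi_1+\delta_1d_j)\,r(j)+d_j\,z(h(j))\le d_j\big(2\delta_1r(j)+z(h(j))\big)\le d_j\,q_{p_1}(j).$$
So the total cost is at most the value of $\Pi_{p_1}$ after Step 1. By Lemma 3.3 this is at most $4c\cdot\mathrm{OPT}=(8+2/\beta)\,\mathrm{OPT}$. ■

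## 4 Small Demands

A footnote in [10] remarks that Restriction 2 can be removed at the loss of a constant factor. We used that restriction only to pay for Step 2. The unused term $\phi_1\ell(T)$ in Lemma 3.3 lets us remove it with no loss.

**Theorem 4.1** *Under Restriction 1 alone, there is a deterministic polynomial time $(8+2/\beta)$-approximation.*

**Proof:** Run Step 1, and then freeze $q=q_{p_1}$, $h(\cdot)$, $r(\cdot)$ and $\Pi_{p_1}$. Let $s=v_0,v_1,\dots,v_n$ be a depth-first order of a minimum spanning tree of $R\cup\{s\}$ in the metric $\ell$. That tree has length at most $2\ell(T)$, so
$$L=\sum_{i=1}^n\ell(v_{i-1},v_i)\le4\,\ell(T).$$

We connect the points in this order with type 1 pipes. Let $z_i$ denote the incremental cost per unit of the route given to $v_i$, with $z_0=0$. For $i=1,\dots,n$, put $y_i=z_{i-1}+\delta_1\ell(v_{i-1},v_i)$.

- If $y_i\le q(v_i)$, join $v_i$ to $v_{i-1}$. Then $z_i=y_i$.
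- Otherwise join $v_i$ to $h(v_i)$. Then $z_i=q(v_i)-(c-1)\delta_1r(v_i)$, and hence $\delta_1r(v_i)\le y_i-z_i$.

In both cases $z_i\le q(v_i)$. So $F$ and all the incremental costs together are at most $\Pi_{p_1}$.

The new pipes of the first kind have total length at most $L$. So do those of the second kind, because $\sum_i(y_i-z_i)=\delta_1L-z_n\le\delta_1L$. The fixed cost of the new pipes is thus at most $2\phi_1L\le4c\,\phi_1\ell(T)$. By Lemma 3.3, the total cost is at most $4c\cdot\mathrm{OPT}$. ■

## Open Problems

We do not know whether the ratio $8+2/\beta$ is tight for this algorithm. Restriction 1 enters the proof only through the inequality $\delta+\phi/(4b)\le p/2$ in Lemma 3.2. It would be interesting to know whether a similar potential, with moves that lay whole trees, gives an equally short proof for general single sink buy-at-bulk.
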